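# A CONFORMAL CLASSIFICATION OF THE EMBEDDING SPACES OF EPIGRAPHICAL SETS FOR SMOOTH POSITIVELY CURVED CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea and Stamate embedded the epigraphical convex sets which are bounded with respect to a cone $K$ into an ordered normed space. We ask what this space retains of $K$. For finite-dimensional cones with a smooth base of positive curvature, we prove that two such spaces are isometric if and only if the boundaries of the bases, endowed with their second fundamental forms, are conformally equivalent. Consequently, these cones produce a single embedding space in each of the dimensions three and four, and continuum many in every higher dimension. We also show that, in dimension at least three, the embedding space of the $p$-order cone determines $p\in(1,\infty)$, so the curvature assumption cannot be removed.

**Keywords.** Conformal structure; Difference of convex functions; Epigraphical sets; Hilbert metric; Rådström embedding.

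## 1. Introduction

This paper concerns the way in which the embedding space of set optimization depends on the ordering cone. Given a closed convex pointed cone $K$ in a normed space $X$, Durea and Stamate [3] extended the construction of Rådström [13] to the $K$-bounded and $K$-convex sets. They obtained an ordered normed space $\mathscr G_K(X)$ in which set optimization problems become vector optimization problems. It is natural to ask when two cones lead to the same space. To our knowledge, this question has not been considered in the literature.

We answer it for finite-dimensional cones having a compact base with $C^\infty$ boundary of positive curvature. The second fundamental form defines a conformal structure on this boundary, and we prove that this structure is a complete invariant of $\mathscr G_K(X)$, both as a normed space and as an ordered vector space. In dimensions three and four, all these cones therefore have the same embedding space as the Lorentz cone. From dimension five on, there are continuum many different spaces. The phenomenon is specific to the class of sets used in [3]: if one keeps only the sums of a bounded set and $K$, the resulting space depends on nothing but the dimension (Remark 4.1).

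Earlier work on isometries deals with the family of convex sets itself, which is very rigid; see Gruber and Lettl [4] and, for Banach spaces, Cheng, He, Liu and Zheng [1]. An isometry of embedding spaces need not send sets to sets, so these results do not apply. The usual coarse invariants do not separate our cones either. In a given dimension they have isomorphic face lattices, and their Hilbert geometries are bi-Lipschitz equivalent by a theorem of Colbois and Verovic [2].

Our proof of necessity borrows the scheme of Mostow's rigidity theorem [12]: a bi-Lipschitz map has a quasiconformal boundary map, which is then shown to be conformal. There is no group action here, and its role is played by a constraint imposed by bounded convex functions. This constraint is in the spirit of the oscillation arguments for differences of bounded semicontinuous functions in [6]. The proof of sufficiency refines, up to the boundary, the idea of Hartman [5] of compensating a change of variables by a convex function.

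A preliminary section is followed by two main sections and some final comments. Section 2 represents $\mathscr G_K(X)$ as a space of differences of convex functions. Section 3 shows that its isometries come from changes of variables, and gives two restrictions on the latter. Section 4 has two subsections. The first contains the classification and its consequences. The second deals with the $p$-order cones, $1<p<\infty$, in dimension at least three. These are known to be pairwise linearly non-isomorphic (Ito and Lourenço [8]), and we prove the stronger fact that their embedding spaces are pairwise non-isometric.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real normed spaces of finite dimension at least two, and $D_X$ is the closed unit ball of $X$. The cones $K\subset X$ and $L\subset Y$ are closed, convex, pointed and have nonempty interior. The positive polar $K^+$ then has a compact base, which we regard as a convex body in $\mathbb R^d$, $d=\dim X-1$. The Euclidean norm is denoted by $|\cdot|$. We write $\lesssim$ for an inequality up to a positive multiplicative constant, and $\asymp$ when such an inequality holds in both directions.

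Following [3], $\mathscr C_K(X)$ is the family of nonempty closed convex sets $A=A+K$ contained in $M+K$ for some bounded set $M$. The space $\mathscr G_K(X)$ consists of the formal differences $\langle A,B\rangle$ of these sets. The norm of $\langle A,B\rangle$ is the Pompeiu-Hausdorff distance between $A$ and $B$, and $\langle A,B\rangle$ is positive when $A\subset B$. Isometries and order isomorphisms are understood to be linear and onto.

For a convex body $P\subset\mathbb R^d$, let $\mathcal V(P)$ be the set of bounded, lower semicontinuous, convex functions on $P$. We endow
$$\mathcal D(P)=\mathcal V(P)-\mathcal V(P)$$
with the pointwise order and the supremum norm $\|\cdot\|$. Its elements may be discontinuous at boundary points. The next lemma uses support functions in the manner of Hörmander [7].

**Lemma 2.1.** *The space $\mathcal D(P)$ is a lattice and an algebra, and it contains $1/f$ whenever $f\in\mathcal D(P)$ and $\inf f>0$. If $P$ is a compact base of $K^+$, then $\mathscr G_K(X)$ is isometrically order isomorphic to $\mathcal D(P)$.*

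*Proof.* If $H:\mathbb R\to\mathbb R$ is convex and $C$-Lipschitz, then $H(s-t)+C(s+t)$ is convex, continuous and nondecreasing in both variables. Hence $H\circ f\in\mathcal D(P)$ for all $f\in\mathcal D(P)$. We obtain the first assertion by taking $H$ equal to $|t|$, $t^2$ or $1/t$ on the range of $f$.

For $A\in\mathscr C_K(X)$ and $x^*\in P$, put $u_A(x^*)=-\inf x^*(A)$ and $w(x^*)=\|x^*\|$. By separation,
$$A\subset B+\alpha D_X\iff u_A\le u_B+\alpha w\qquad(\alpha\ge0).$$
In particular, $u_A\in\mathcal V(P)$. Conversely, let $u\in\mathcal V(P)$, and extend it homogeneously to $K^+$ and by $+\infty$ elsewhere. By [14, Theorem 13.2], the extension is the support function of $-A$ for a nonempty closed convex set $A=A+K$. Since $u$ is bounded, $A\subset K+\alpha D_X$ for some $\alpha$. Thus $\langle A,B\rangle\mapsto(u_B-u_A)/w$ is the required map. □

We also use the norm
$$\|f\|_{\mathcal D}=\inf\{\|u_1\|+\|u_2\|\mid f=u_1-u_2,\ u_1,u_2\in\mathcal V(P)\}\ge\|f\|.$$
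It is complete, because $\mathcal V(P)$ is stable under uniformly convergent sums. For $x,z\in P$, let
$$\gamma_x(z)=\min\{t\ge0\mid z-x\in t(P-x)\}.$$
Then $\gamma_x\in\mathcal V(P)$, $0\le\gamma_x\le1$, and $|z-x|\le\gamma_x(z)\operatorname{diam}P$. Convexity gives
$$u(z)-u(x)\le2\|u\|\gamma_x(z),\qquad u\in\mathcal V(P).\tag{2.1}$$
Together with lower semicontinuity, this shows that, for $f\in\mathcal D(P)$ and $z_k\to x$,
$$\limsup_k|f(z_k)-f(x)|\le2\|f\|_{\mathcal D}\limsup_k\gamma_x(z_k).\tag{2.2}$$
So $f(z_k)\to f(x)$ whenever $\gamma_x(z_k)\to0$. In particular, $f$ is continuous along every segment of $P$.

The Hilbert metric on $\operatorname{int}P$ is
$$d_P(x,z)=-\tfrac12\log\big[(1-\gamma_x(z))(1-\gamma_z(x))\big].$$
It is additive along segments. It is the length metric of a Finsler norm lying between $\frac12\|v\|_x$ and $\|v\|_x$, where
$$\|v\|_x=\inf\{t>0\mid x\pm v/t\in P\}.$$
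If one of the numbers $d_P(x,z)$, $\max\{\gamma_x(z),\gamma_z(x)\}$, $\|z-x\|_x$ is small enough, then all three are comparable, with absolute constants. An affine function $a\ge0$ on $P$ satisfies $a(x)\ge(1-\gamma_z(x))a(z)$, whence
$$a(z)\le e^{2d_P(x,z)}a(x).\tag{2.3}$$

A convex body of dimension at least two is *of class $C^\infty_+$* if its boundary is $C^\infty$ and has positive definite second fundamental form. A cone is of class $C^\infty_+$ if it has such a base. This property does not depend on the base and passes to $K^+$ (see [15, Section 2.5]).

Let $P'$ and $P$ be compact bases of such a cone $K$ and of $K^+$. The relation $x^*(x)=0$ defines a diffeomorphism between $\operatorname{bd}P'$ and $\operatorname{bd}P$. Along corresponding curves one has $x^*(\dot x)=\dot x^*(x)=0$, and therefore
$$x^*(\ddot x)=-\dot x^*(\dot x)=\ddot x^*(x).$$
The outer terms are positive multiples of the two second fundamental forms, so the diffeomorphism is conformal. We denote by $\Sigma(K)$ the boundary of a compact base of $K$ with the conformal class of its second fundamental form. Up to conformal diffeomorphism, it is independent of the base and equal to $\Sigma(K^+)$.

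## 3. Isometries of the Embedding Spaces as Changes of Variables

In this section, $P$ and $Q$ are compact bases of $K^+$ and $L^+$, with no smoothness assumption. A bijection $\psi:P\to Q$ is called *admissible* if $f\mapsto f\circ\psi$ maps $\mathcal D(Q)$ onto $\mathcal D(P)$. Since our functions may be discontinuous, we first need a way of recognizing point evaluations.

**Lemma 3.1.** *Let $(z_k)\subset Q$ be such that $(f(z_k))$ converges for every $f\in\mathcal D(Q)$. Then there is $z\in Q$ such that $f(z_k)\to f(z)$ for every $f\in\mathcal D(Q)$.*

*Proof.* Testing with affine functions, we see that $(z_k)$ converges to some $z\in Q$. Suppose that the conclusion fails for some $u\in\mathcal V(Q)$. By lower semicontinuity, after normalizing $u$ and omitting finitely many terms, we have $u(z)=0$ and $u(z_k)>2$ for all $k$. Choose affine functions $a_k\le u$ on $Q$ with $a_k(z_k)>2$.

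Let $F$ be an affine subspace of least dimension which contains $z_k$ for infinitely many $k$, and keep only these indices. As $a_k(z)\le0$ and $z_k\to z$, the restrictions $a_k|_F$ tend to infinity in the space of affine functions on $F$. Along a subsequence, their normalizations converge to a nonzero affine function $a$, and $a\le0$ on $Q\cap F$. By the minimality of $F$, we may assume that $a(z_j)<0$ for all $j$. Thus
$$\lim_k a_k(z_j)=-\infty,\qquad\lim_j a_k(z_j)=a_k(z)\le0.$$
A further subsequence therefore satisfies $a_k(z_j)\le1$ for all $j\ne k$. The function $\sup_k a_{2k}$ belongs to $\mathcal V(Q)$, exceeds $2$ at each $z_{2j}$, and is at most $1$ at each $z_{2j+1}$. This contradicts the hypothesis. □

**Proposition 3.1.** *The following assertions are equivalent:*

*(i) $\mathscr G_K(X)$ and $\mathscr G_L(Y)$ are isometric;*

*(ii) $\mathscr G_K(X)$ and $\mathscr G_L(Y)$ are order isomorphic;*

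*(iii) there is an admissible map $\psi:P\to Q$.*

*Proof.* We use the representation from Lemma 2.1. Clearly, (iii) implies (i).

Let $T:\mathcal D(Q)\to\mathcal D(P)$ be an isometry. Then $g=T1$ is an extreme point of the unit ball. Since $g\pm(1-|g|)$ belong to this ball, $|g|=1$. By continuity along segments, $g$ is constant, and we may assume that $T1=1$. Now $f\ge0$ if and only if $\|c-f\|\le c$ for all large constants $c$. Hence $T$ is an order isomorphism, and (i) implies (ii).

Let now $T$ be any order isomorphism. The order units are the functions with positive infimum, so $\inf T1>0$. Replacing $T$ by $f\mapsto Tf/T1$, we may assume that $T1=1$, and then $\inf Tf=\inf f$ for all $f$. Fix $x\in P$, put $g=T^{-1}\gamma_x$, and choose $z_k\in Q$ with $g(z_k)\to0$. Given $f\in\mathcal D(Q)$ and $\varepsilon>0$, relation (2.2) provides $C>0$ such that
$$|Tf-Tf(x)|\le\varepsilon+C\gamma_x\quad\text{on }P.$$
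It follows that $|f-Tf(x)|\le\varepsilon+Cg$ on $Q$, so $f(z_k)\to Tf(x)$. By Lemma 3.1, there is $\psi(x)\in Q$ with $Tf(x)=f(\psi(x))$ for all $f$. The same argument for $T^{-1}$ gives the inverse of $\psi$. Thus (ii) implies (iii). □

The first restriction on admissible maps is of a metric nature.

**Proposition 3.2.** *An admissible map $\psi:P\to Q$ is continuous along segments, and it restricts to a bi-Lipschitz map of $(\operatorname{int}P,d_P)$ onto $(\operatorname{int}Q,d_Q)$. In particular, $\dim P=\dim Q$.*

*Proof.* The coordinates of $\psi$ belong to $\mathcal D(P)$, which gives the first assertion. By the closed graph theorem, $\|f\circ\psi\|_{\mathcal D}\le C\|f\|_{\mathcal D}$ for some $C$. Put $\delta(x,z)=\max\{\gamma_x(z),\gamma_z(x)\}$. By (2.1), $|f(z)-f(x)|\le2\|f\|_{\mathcal D}\,\delta(x,z)$. Taking $f=\gamma_{\psi(x)}\circ\psi$, and then exchanging $x$ and $z$, we get
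$$\delta(\psi(x),\psi(z))\le2C\delta(x,z).\tag{3.1}$$

One has $\delta=1$ between an interior point and a boundary point. By (3.1) and connectedness, $\psi(\operatorname{int}P)$ lies either in $\operatorname{int}Q$ or in $\operatorname{bd}Q$. In the latter case, continuity along segments would give $\psi(P)\subset\operatorname{bd}Q$, which is false.

Now (3.1) yields $d_Q(\psi(x),\psi(z))\lesssim d_P(x,z)$ when $d_P(x,z)$ is small. Subdividing the segment $[x,z]$ removes this restriction. The same arguments apply to $\psi^{-1}$. □

The second restriction says that an admissible map cannot distort convex hulls at arbitrarily small scales throughout a set. Let $c>0$ and $S\subset P$, and let $U\subset\mathbb R^d$ be an open ball. A *$c$-defect of $\psi$ in $U$ supported by $S$* consists of an affine function $a$, a point $z\in P$ and a finite set $N\subset S\cap U$ such that
$$a\le1\text{ on }P,\quad a<0\text{ on }N\cup(P\setminus U),\quad a(z)\ge c,\quad\psi(z)\in\operatorname{int}\operatorname{conv}\psi(N).$$
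Notice that these conditions force $z\in U$.

**Lemma 3.2.** *Let $\psi$ be an admissible homeomorphism, let $c>0$, and let $S\subset P$ be nonempty. Then some ball centered at a point of $S$ contains no $c$-defect supported by $S$.*

*Proof.* Suppose the contrary. We construct a tree of open balls centered in $S$, starting from any such ball. Given a ball $U$ of the tree, choose a defect $(a_U,z_U,N_U)$ in it. The children of $U$ are balls centered at the points of $N_U$, of radii at most half that of $U$, whose closures are pairwise disjoint and contained in $U\cap\{a_U<0\}$. By the continuity of $\psi$, we can take them so small that $\psi(z_U)\in\operatorname{conv}\psi(N')$ whenever $N'\subset P$ meets every child.

Let $E$ be the set of points of $P$ which lie in a ball of every generation. The centers along any infinite branch converge to a point of $E$, so every ball of the tree meets $E$. Hence $\psi(z_U)\in\operatorname{conv}\psi(E)$ for all $U$. A point of $E$ lies either outside $U$ or in a child of $U$, so $a_U<0$ on $E$. Therefore
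$$f=\max\{0,\sup_U a_U\}\in\mathcal V(P)$$
vanishes on $E$ and satisfies $f(z_U)\ge c$ for all $U$.

Write $f\circ\psi^{-1}=u_1-u_2$ with $u_1,u_2\in\mathcal V(Q)$. Put $s=\sup_E u_1\circ\psi$, and choose $x\in E$ with $u_1(\psi(x))>s-c/2$. Let $U_k$ be the ball of generation $k$ containing $x$, and let $w_k=\psi(z_{U_k})$. Then $w_k\to\psi(x)$. By convexity $u_1(w_k)\le s$, while lower semicontinuity gives
$$\liminf_k u_2(w_k)\ge u_2(\psi(x))=u_1(\psi(x))>s-c/2.$$
Thus $f(z_{U_k})<c/2$ for large $k$, a contradiction. □

## 4. Classification of the Embedding Spaces and Applications

### 4.1. Smooth cones of positive curvature

Let $P\subset\mathbb R^d$ be of class $C^\infty_+$. We assume that $0\in\operatorname{int}P$, denote by $\mu_P$ the Minkowski gauge of $P$, and put $\rho=\rho_P=1-\mu_P^2$. This function is $C^1$ everywhere and $C^\infty$ away from the origin, where $-D^2\rho(v,v)\asymp|v|^2$. Hence
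$$\rho(x)+D\rho_x(v)-\rho(x+v)\asymp|v|^2.$$
Applying this to the conditions $\rho(x\pm v)\ge0$, we obtain
$$\|v\|_x\asymp\frac{|D\rho_x(v)|}{\rho(x)}+\frac{|v|}{\sqrt{\rho(x)}},\qquad x\in\operatorname{int}P.\tag{4.1}$$
The conformal structure of $\operatorname{bd}P$ is represented by the restriction $g_P$ of $-D^2\rho$ to the tangent spaces. We use the same conventions for $Q$.

**Proposition 4.1.** *Let $P,Q\subset\mathbb R^d$, $d\ge2$, be of class $C^\infty_+$. Every conformal diffeomorphism $\theta:\operatorname{bd}P\to\operatorname{bd}Q$ extends to an admissible homeomorphism $P\to Q$.*

*Proof.* Write $\theta^*g_Q=\lambda g_P$, and fix $\varepsilon>0$ with $\varepsilon\max\lambda<1$. Take a smooth function $\chi$ on $[0,1]$ which vanishes on $[0,1/2]$ and satisfies $\chi(1)=0$, $\chi'(1)=1$ and $-\varepsilon\le\chi'\le1$. Define
$$\psi(rb)=\big(r+(\lambda(b)-1)\chi(r)\big)\theta(b),\qquad b\in\operatorname{bd}P,\ 0\le r\le1.$$
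The scalar factor has a positive derivative in $r$, equal to $\lambda(b)$ at $r=1$. So $\psi$ is a homeomorphism which maps radii onto radii and is positively homogeneous near $0$. Away from $0$, it is a diffeomorphism, smooth up to the boundary. Moreover,
$$\rho_Q\circ\psi=\kappa\rho,$$
where $\kappa$ is smooth and positive on $P\setminus\{0\}$ and equals the conformal factor $\lambda$ on $\operatorname{bd}P$. The map $\psi^{-1}$ has the same properties, and we shall use no others. It is thus enough to prove that $u\circ\psi\in\mathcal D(P)$ for every $u\in\mathcal V(Q)$.

Consider the continuous convex function $\omega(x)=|x|-\sqrt{\rho(x)}$ on $P$. For $x\in\operatorname{int}P\setminus\{0\}$, denote by $v^\perp$ the component of $v$ orthogonal to $x$. Then
$$D^2\omega_x(v,v)\gtrsim\frac{|v^\perp|^2}{|x|}+\frac{|v|^2}{\rho^{1/2}}+\frac{D\rho(v)^2}{\rho^{3/2}}.$$
We claim that, in the local norm of $Q$,
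$$\|D^2\psi_x(v,v)\|_{\psi(x)}\lesssim D^2\omega_x(v,v).\tag{4.2}$$
For $\mu_P(x)\le1/4$, homogeneity gives $|D^2\psi_x(v,v)|\lesssim|v^\perp|^2/|x|$, and (4.2) follows. For $\mu_P(x)\ge1/4$, consider the quadratic form
$$\beta_x(v)=D\rho_Q\big(D^2\psi_x(v,v)\big)=D^2(\kappa\rho)_x(v,v)-D^2\rho_Q(D\psi_xv,D\psi_xv),$$
where the derivatives of $\rho_Q$ are taken at $\psi(x)$. If $x\in\operatorname{bd}P$ and $v$ is tangent, then
$$\beta_x(v)=-\lambda g_P(v,v)+\theta^*g_Q(v,v)=0.$$
The form $\beta_x$ is smooth in $x$, and $\ker D\rho_{rb}$ is the tangent space at $b$. Consequently, $|\beta_x(v)|\lesssim\rho|v|^2+|v||D\rho(v)|$. By (4.1) for $Q$,
$$\|D^2\psi_x(v,v)\|_{\psi(x)}\lesssim\frac{|v|^2}{\rho^{1/2}}+\frac{|v||D\rho(v)|}{\rho}\lesssim\frac{|v|^2}{\rho^{1/2}}+\frac{D\rho(v)^2}{\rho^{3/2}}.$$
This proves (4.2).

Let $u\in\mathcal V(Q)$ and put $F=u\circ\psi+C\omega$. A subgradient $\zeta$ of $u$ at an interior point $\psi(x)$ satisfies $|\zeta(v)|\le2\|u\|\,\|v\|_{\psi(x)}$. For $x\in\operatorname{int}P\setminus\{0\}$, the function
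$$u(\psi(x))+\zeta\big(\psi(\cdot)-\psi(x)\big)+C\omega$$
lies below $F$ and agrees with it at $x$. By (4.2), its Hessian at $x$ is positive definite if $C$ is large, independently of $x$. Hence, on a segment contained in $\operatorname{int}P\setminus\{0\}$, the difference of $F$ and an affine function has no interior maximum. So $F$ is convex on such segments and, by continuity, on $\operatorname{int}P$.

Finally, $F$ is bounded and lower semicontinuous on $P$. Since $\psi$ preserves radii, $F(x)=\lim_{r\uparrow1}F(rx)$, so $F$ is convex on all of $P$. Thus $u\circ\psi=F-C\omega\in\mathcal D(P)$. □

For the converse, we recall three classical results.

**(A)** A bi-Lipschitz homeomorphism of the hyperbolic space $\mathbb H^d$, $d\ge3$, extends to a homeomorphism of the closed ball which is quasiconformal on the sphere at infinity. A bi-Lipschitz image of $\mathbb R$ in $\mathbb H^d$ is at bounded Hausdorff distance from the geodesic with the same endpoints, with a bound depending only on the bi-Lipschitz constant (see [12] and [16, Section 5.9]).

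**(B)** A quasiconformal homeomorphism in dimension at least two has an invertible differential almost everywhere. Both it and its inverse preserve null sets (see [17]).

**(C)** A quasiconformal homeomorphism between $C^\infty$ Riemannian manifolds of dimension at least two, whose differential is conformal almost everywhere, is a $C^\infty$ conformal diffeomorphism (see [10] and [11, Theorem 4.4]).

**Proposition 4.2.** *Let $P,Q\subset\mathbb R^d$, $d\ge3$, be of class $C^\infty_+$. Every admissible map $\psi:P\to Q$ is a homeomorphism, and its restriction $\theta$ to $\operatorname{bd}P$ is a $C^\infty$ conformal diffeomorphism onto $\operatorname{bd}Q$.*

*Proof. Step 1: quasiconformality.* The radial map $\alpha_P(x)=\mu_P(x)x/|x|$ sends $P$ onto the Euclidean ball and satisfies $1-|\alpha_P|^2=\rho_P$. It is bi-Lipschitz for the Euclidean metric and a diffeomorphism away from $0$. By (4.1), it is also bi-Lipschitz for the Hilbert metrics, as expected from [2]. The ball with its Hilbert metric is $\mathbb H^d$.

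By Proposition 3.2, we can apply (A) to $\alpha_Q\circ\psi\circ\alpha_P^{-1}$. Thus $\psi|_{\operatorname{int}P}$ extends to a homeomorphism $P\to Q$ which is quasiconformal on the boundary. This extension is $\psi$ itself, by continuity along segments. Statement (A) also gives $R>0$ with the following property: for distinct $b^-,b^+\in\operatorname{bd}P$, every point of $\psi^{-1}\big((\theta(b^-),\theta(b^+))\big)$ is within Hilbert distance $R$ of the open chord $(b^-,b^+)$.

*Step 2: an exceptional null set.* Density in $\operatorname{bd}P$ will be taken with respect to outer surface measure, so that Lebesgue's density theorem applies to arbitrary sets. For $c>0$, let $S_c$ consist of the points $b\in\operatorname{bd}P$ such that, for every $S\subset\operatorname{bd}P$ of density one at $b$, every ball centered at $b$ contains a $c$-defect supported by $S$.

Let $S$ be the set of points of $S_c$ at which $S_c$ has density one. Then $S_c\setminus S$ is null, so $S$ has density one at each of its points. Lemma 3.2 forces $S=\emptyset$. Hence $S_c$ is null.

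In view of (B), almost every $b\in\operatorname{bd}P$ has the following properties: $b\notin\bigcup_jS_{1/j}$, the point $\theta(b)$ lies outside the corresponding union for $\psi^{-1}$, and $\theta$ has an invertible differential at $b$. Fix such a point. Then $\theta^{-1}$ is differentiable at $\theta(b)$, so the situation is symmetric in $\psi$ and $\psi^{-1}$.

*Step 3: rescaling.* Choose affine coordinates $(\xi,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $b$ in which $\operatorname{bd}P$ is locally given by $y=|\xi|^2+o(|\xi|^2)$. Then
$$P\subset\Omega:=\{y\ge c_0|\xi|^2\}$$
for some $c_0>0$. Choose similar coordinates for $Q$ at $\theta(b)$, and let $J$ be the matrix of $D\theta_b$. Conformality at $b$ means that $\|J\|\|J^{-1}\|=1$. Put
$$\hat\xi=(\xi,|\xi|^2),\qquad t(\xi,y)=y-|\xi|^2,\qquad\Lambda_k(\xi,y)=(k\xi,k^2y).$$
The dilations $\Lambda_k$ preserve $\Omega$. For $b_k\in\operatorname{bd}P$, differentiability gives
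$$\Lambda_kb_k\to\hat\xi\implies\Lambda_k\theta(b_k)\to\widehat{J\xi}.\tag{4.3}$$
For every $\xi$, such points $b_k$ can be found in any set of density one at $b$.

We claim that if $z_k\in P$ and, along a subsequence, $\Lambda_kz_k\to z$ and $\Lambda_k\psi(z_k)\to w$ with $t(w)>0$, then
$$t(z)\ge\|J^{-1}\|^2\,t(w).\tag{4.4}$$
Let $\eta$ be the first component of $w$. For a unit vector $e$, put $\xi_\pm=J^{-1}(\eta\pm\sqrt{t(w)}\,e)$. Then $w$ is the midpoint of $\widehat{J\xi_-}$ and $\widehat{J\xi_+}$. We first show that
$$z\in H:=[\hat\xi_-,\hat\xi_+]+\{0\}\times[0,\infty).\tag{4.5}$$

Suppose not. Since $H$ is the epigraph of a proper lower semicontinuous convex function, there is a function $a(\xi,y)=\ell(\xi)-y$, with $\ell$ affine, which is positive at $z$ and negative on $H$. The set $\Omega\cap\{a\ge0\}$ is bounded. Multiplying $a$ by a positive constant, we arrange that $a\le1$ on $\Omega$.

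Let $V=\{\xi\mid a(\hat\xi)<0\}$, an open set containing $\xi_\pm$. The point $w$ is interior to $\operatorname{conv}\{\widehat{J\xi}\mid\xi\in V\}$. Indeed, a supporting hyperplane at $w$ would be tangent to the paraboloid at both points $\widehat{J\xi_\pm}$, which is impossible. So there are $\xi_1,\dots,\xi_l\in V$ with
$$w\in\operatorname{int}\operatorname{conv}\{\widehat{J\xi_1},\dots,\widehat{J\xi_l}\}.$$
Fix an integer $j>1/a(z)$. Let $S$ have density one at $b$, and let $U$ be a ball centered at $b$. Choose $b_{i,k}\in S$ with $\Lambda_kb_{i,k}\to\hat\xi_i$. The sets $P\cap\{a\circ\Lambda_k\ge0\}$ shrink to $b$. Together with (4.3), this shows that
$$\big(a\circ\Lambda_k,\ z_k,\ \{b_{1,k},\dots,b_{l,k}\}\big)$$
is a $(1/j)$-defect in $U$ supported by $S$, for all large $k$ in the subsequence. Hence $b\in S_{1/j}$, contrary to our choice. This proves (4.5).

Since (4.5) holds for every $e$ and $d-1\ge2$, the first component of $z$ is $J^{-1}\eta$. Its last component is then at least
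$$\tfrac12(|\xi_-|^2+|\xi_+|^2)=|J^{-1}\eta|^2+t(w)|J^{-1}e|^2.$$
Maximizing over $e$, we get (4.4).

*Step 4: conformality.* Fix a unit vector $e$, and choose $b_k^\pm\in\operatorname{bd}P$ with $\Lambda_kb_k^\pm\to\widehat{\pm J^{-1}e}$. Let $w_k$ be the midpoint of $\theta(b_k^-)$ and $\theta(b_k^+)$, and let $z_k=\psi^{-1}(w_k)$. By (4.3), $\Lambda_kw_k\to w=(0,1)$. Step 1 and (2.3) give
$$y(z_k)\le e^{2R}\max\{y(b_k^-),y(b_k^+)\}=O(k^{-2}).$$
As $P\subset\Omega$, a subsequence of $(\Lambda_kz_k)$ converges to some $z$. By (4.4), $t(z)\ge\|J^{-1}\|^2>0$. We can therefore apply (4.4) to $\psi^{-1}$ as well, and obtain
$$1=t(w)\ge\|J\|^2t(z)\ge\|J\|^2\|J^{-1}\|^2.$$
So $D\theta$ is conformal almost everywhere, and (C) completes the proof. □

We can now state the main result.

**Theorem 4.1.** *Let $K\subset X$ and $L\subset Y$ be cones of class $C^\infty_+$ in normed spaces of finite dimension at least three. The following assertions are equivalent:*

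*(i) $\mathscr G_K(X)$ and $\mathscr G_L(Y)$ are isometric;*

*(ii) $\mathscr G_K(X)$ and $\mathscr G_L(Y)$ are order isomorphic;*

*(iii) $\Sigma(K)$ and $\Sigma(L)$ are conformally diffeomorphic.*

*Proof.* By Proposition 3.1, each of (i) and (ii) is equivalent to the existence of an admissible map between bases $P$ of $K^+$ and $Q$ of $L^+$. By Section 2, (iii) means that $\operatorname{bd}P$ and $\operatorname{bd}Q$ are conformally diffeomorphic, and then Proposition 4.1 provides an admissible map.

Conversely, suppose that an admissible map exists. By Proposition 3.2, $P$ and $Q$ have the same dimension $d$. For $d\ge3$, we apply Proposition 4.2. For $d=2$, the boundaries are closed curves, and every diffeomorphism between them is conformal. □

We record the consequences. The Lorentz cone is the cone over a Euclidean ball, so its conformal boundary is the round sphere.

**Corollary 4.1.** *Let $n=\dim X\ge3$, and let $K\subset X$ range over the cones of class $C^\infty_+$.*

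*(i) The spaces $\mathscr G_K(X)$ and $\mathscr G_{K^+}(X^*)$ are isometric.*

*(ii) If $n\le4$, then $\mathscr G_K(X)$ is isometric to the embedding space of the $n$-dimensional Lorentz cone.*

*(iii) If $n\ge5$, then $\mathscr G_K(X)$ is isometric to that space if and only if $\Sigma(K)$ is locally conformally flat.*

*(iv) If $n\ge5$, then the spaces $\mathscr G_K(X)$ form continuum many isometry classes.*

*Proof.* Item (i) holds because $\Sigma(K)$ and $\Sigma(K^+)$ are conformally diffeomorphic. Item (ii) is clear for $n=3$ and follows from the uniformization theorem for $n=4$. Item (iii) follows from Kuiper's theorem [9]: a compact, simply connected, locally conformally flat manifold is conformally a round sphere.

For (iv), put $m=n-2\ge3$. For a Riemannian metric on the $m$-sphere, let $I$ be the integral of $|W|^{m/2}$ if $m\ge4$, where $W$ is the Weyl tensor. If $m=3$, let $I$ be the integral of the norm of the Cotton tensor. This is a conformal invariant, and by the Weyl-Schouten theorem it vanishes exactly for locally conformally flat metrics.

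We construct a body with $I>0$. Let $(s,\vartheta)$ be polar coordinates in the $(\xi_1,\xi_2)$-plane of $\mathbb R^m$, and put $\phi(\xi)=|\xi|^2/2+s^4/4$. Take a smooth function $\chi$ with $\chi(y)=-y$ for $y\le1$, $\chi''(y)>0$ for $y>1$, and $\chi(y)\to\infty$ as $y\to\infty$. Then
$$P_1=\{(\xi,y)\mid\phi(\xi)+\chi(y)\le0\}$$
is a convex body of class $C^\infty_+$. Near the origin, its conformal structure is represented by
$$D^2\phi=(1+3s^2)\,ds^2+s^2(1+s^2)\,d\vartheta^2+d\xi_3^2+\dots+d\xi_m^2.$$
This is the product of a flat factor and a surface whose curvature $-2s^2+O(s^4)$ is not constant. If this metric were locally conformally flat, its Schouten tensor $\mathsf S$ would satisfy
$$(\nabla_v\mathsf S)(e_3,e_3)=(\nabla_{e_3}\mathsf S)(v,e_3)=0$$
for all $v$. This is impossible, since $\mathsf S(e_3,e_3)$ is a nonzero constant multiple of the curvature of the surface. Hence $I(P_1)>0$.

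Let $P_0$ be a Euclidean ball and $P_\tau=(1-\tau)P_0+\tau P_1$ for $0\le\tau\le1$. These bodies are of class $C^\infty_+$. When their boundaries are parametrized by unit normals, the second fundamental form depends affinely on $\tau$. So $I(P_\tau)$ is continuous and takes all values in $[0,I(P_1)]$. Theorem 4.1, applied to the cones over these bodies, gives continuum many classes. There cannot be more, since there are only continuum many closed cones. □

**Remark 4.1.** It is observed in [3, Remark 2.1] that a $K$-bounded epigraphical set need not be the sum of $K$ and a bounded set. Theorem 4.1 depends on these additional sets. Indeed, the sets $\operatorname{cl}(M+K)$, with $M$ bounded and convex, correspond to the Lipschitz convex functions on $P$. Under Lemma 2.1, their span becomes the space of restrictions to $P$ of differences of finite convex functions on $\mathbb R^d$. If $P$ is of class $C^\infty_+$, the coordinates of $\alpha_P$ and $\alpha_P^{-1}$ are such differences, being positively homogeneous and smooth away from $0$. By Hartman's composition theorem [5], composition with $\alpha_P$ identifies this span isometrically with the one for the Euclidean ball. So the span depends only on the dimension.

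### 4.2. Degenerate curvature and the $p$-order cones

We show next that the embedding space detects even a single point where the curvature degenerates with a power law. A point $b\in\operatorname{bd}P$ is said to have *order $q$* if, in some affine coordinates $(\xi,y)$ centered at $b$, the body $P$ coincides near $b$ with $\{y\ge\phi(\xi)\}$, where
$$\phi(\xi)\asymp\sum_{i=1}^{d-1}|\xi_i|^{q_i},\qquad1<q_i<\infty,\qquad q=\max_iq_i.$$

**Proposition 4.3.** *Let $\psi:P\to Q$ be admissible, with $d\ge2$. If $b\in\operatorname{bd}P$ has order $q$ and $\psi(b)$ has order $\tilde q$, then $q=\tilde q$.*

*Proof.* Let $m_P(\varepsilon)$ be the supremum of $\limsup_k\gamma_b(z_k)$ over all pairs of sequences in $\operatorname{int}P$ such that
$$\gamma_b(x_k)\to0,\qquad d_P(x_k,z_k)\le\varepsilon.\tag{4.6}$$
Define $m_Q$ in the same way at $\psi(b)$. By convexity, $y>0$ on $P\setminus\{b\}$. Hence (4.6) and (2.3) imply that $z_k\to b$. The same holds in $Q$.

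We show that $m_P(\varepsilon)\asymp\varepsilon^{q/(q-1)}$ for small $\varepsilon$. Put
$$\sigma(\xi,y)=\max_i\big(|\xi_i|^{q_i}/y\big)^{1/(q_i-1)}.$$
For fixed $\tau>0$ and $z=(\xi,y)$ close to $b$, the inequality $\gamma_b(z)\le\tau$ means that $\phi(\xi/\tau)\le y/\tau$. This implies $\sigma(z)\le C\tau$, and is implied by $\sigma(z)\le\tau/C$, with $C$ independent of $\tau$. Consequently, $\limsup\gamma_b\asymp\limsup\sigma$ along every interior sequence converging to $b$.

Assume (4.6) with $\varepsilon$ small, and put $y_k=y(x_k)$. Then $|\xi_i(x_k)|=o(y_k^{1/q_i})$. We can write $z_k=x_k+C\varepsilon v_k$ with $x_k\pm v_k\in P$. Since $0\le y(x_k\pm v_k)\le2y_k$, we get $|\xi_i(v_k)|\lesssim y_k^{1/q_i}$ and $y(z_k)\ge y_k/2$. Therefore
$$\limsup_k\sigma(z_k)\lesssim\max_i\varepsilon^{q_i/(q_i-1)}=\varepsilon^{q/(q-1)}.$$
For the reverse bound, choose $i$ with $q_i=q$, and take $x_k=(0,y_k)$ and $z_k=(c\varepsilon y_k^{1/q}e_i,y_k)$, where $y_k\downarrow0$ and $c$ is a small constant.

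Finally, let $(x_k),(z_k)$ satisfy (4.6). Relation (2.2), applied to $\gamma_{\psi(b)}\circ\psi$, gives $\gamma_{\psi(b)}(\psi(x_k))\to0$. By Proposition 3.2, $d_Q(\psi(x_k),\psi(z_k))\le C\varepsilon$, and so $\psi(z_k)\to\psi(b)$. Applying (2.2) to $\gamma_b\circ\psi^{-1}$, we obtain $m_P(\varepsilon)\lesssim m_Q(C\varepsilon)$. The symmetric inequality also holds. Letting $\varepsilon\downarrow0$ gives $q/(q-1)=\tilde q/(\tilde q-1)$, that is, $q=\tilde q$. □

Consider now the $p$-order cone $K_p=\{(t,x)\in\mathbb R\times\mathbb R^{n-1}\mid t\ge\|x\|_p\}$.

**Theorem 4.2.** *Let $n\ge3$ and $p,\tilde p\in(1,\infty)$. The spaces $\mathscr G_{K_p}(\mathbb R^n)$ and $\mathscr G_{K_{\tilde p}}(\mathbb R^n)$ are isometric, or equivalently order isomorphic, if and only if $p=\tilde p$.*

*Proof.* Let $q,\tilde q$ be the conjugate exponents. A base of $K_p^+$ is $P=\{G\le1\}\subset\mathbb R^{n-1}$, where $G(x)=\sum_i|x_i|^q$. For $b\in\operatorname{bd}P$ and small $v$,
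$$G(b+v)-1-DG_b(v)\asymp\sum_{b_i=0}|v_i|^q+\sum_{b_i\ne0}v_i^2.$$
Take $y=-DG_b(v)$, which involves only the $v_i$ with $b_i\ne0$. Complete it to a linear coordinate system in these variables, and keep the other $v_i$ as they are. On $\operatorname{bd}P$, the left-hand side equals $y$, and the term of size $y^2$ on the right can be absorbed.

We find that $b$ has order $2$ if none of its coordinates vanishes, order $q$ if exactly one is nonzero, and order $\max\{2,q\}$ otherwise. So every boundary point has an order, and the set of orders is $\{2,q\}$. If the embedding spaces are isometric, Propositions 3.1, 3.2 and 4.3 give $\{2,q\}=\{2,\tilde q\}$, whence $p=\tilde p$. The converse is trivial. □

**Example 4.1.** The cone $K_4\subset\mathbb R^3$ has a strictly convex base with real analytic boundary, whose curvature vanishes at only four points. By Theorem 4.2, its embedding space is isometric neither to that of its polar $K_{4/3}$ nor to that of the Lorentz cone $K_2$. Thus positive curvature cannot be replaced by strict convexity in Corollary 4.1 (i) or (ii).

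## 5. Concluding Remarks

For finite-dimensional cones of class $C^\infty_+$, the space $\mathscr G_K(X)$ carries exactly the same information as the conformal manifold $\Sigma(K)$. Either its norm or its order suffices to recover this manifold.

Several questions remain. Proposition 4.3 shows that a classification of all strictly convex cones must also record the behavior of the curvature at individual points, and we do not know a complete invariant in that generality, even in dimension three. For $C^\infty_+$ cones of dimension at least four, Propositions 4.1 and 4.2 identify the boundary values of admissible maps with the conformal diffeomorphisms. In dimension three, every smooth diffeomorphism occurs, but we have not determined the exact class. Finally, our arguments use finite dimension in an essential way, and they say nothing about linear homeomorphisms which preserve neither the norm nor the order.
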